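\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\NN}{\mathfrak{N}^{s,p}_{\mathbf{R}}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\SelR}{\mathcal{S}^{s,p}_{\mathbf{R}}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dd}{\mathrm{d}}
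\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A Sobolev Threshold for the Arbitrage Function]{A Sharp Sobolev Threshold for the Arbitrage Function under Markovian Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a market of $n\ge2$ stocks whose relative risk and covariance are an unknown smooth, time-independent function of the current capitalizations, with values in given compact convex sets. We assume that these sets are locally bounded, and that their covariance parts are positive-definite, vary continuously and have enough smooth selections. Suppose the function is known to lie in an $H^{s,p}$-neighborhood of a nonexplosive reference model, where $s\ge0$ and $1<p<\infty$. We show that if $sp\le n-2$, then the capital needed to match the market with probability one is the same as under full, path-dependent Knightian uncertainty, however small the neighborhood. If $sp>n-2$, this capital converges to its reference value as the neighborhood shrinks. In particular, the arbitrage function of the class of time-homogeneous Markovian models solves the \textsc{Hamilton-Jacobi-Bellman} equation of the Knightian problem. It can be strictly larger than the supremum of the arbitrage functions of those models.
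\end{abstract}

\maketitle

\section{Introduction}

Let $\X(t)\in(0,\infty)^n$ be the vector of capitalizations in an equity market with relative risk $\vartheta$ and covariance $\alpha$. For a known Markovian model $\M$, \textsc{Fernholz \& Karatzas} \cite{FK10} determined the smallest fraction $\fu_\M(T,x)$ of the initial total capitalization from which the market can be matched at time $T$, when $\X(0)=x$. Their investment rule is computed from the covariance function, which no investor knows exactly. In \cite{FK11} they let $(\vartheta,\alpha)$ be any nonanticipative process with values in given sets $\mathcal K(\X(t))$. This leads to a larger fraction $\fu(T,x)$, the Knightian \emph{arbitrage function}, and to a \textsc{Hamilton-Jacobi-Bellman} (HJB) equation.

The Knightian investor is protected against an opponent who may change the coefficients at every instant. An investor who faces one fixed diffusion seems much better placed: each such market is complete, and its covariance can be read off the observed path. We study the following question.

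\smallskip
\emph{Suppose that $(\vartheta,\alpha)$ is a smooth function of the current capitalizations, fixed in advance but known only approximately. What return relative to the market can a single investment rule guarantee? In which norm must the function be known, if this return is to be close to the one available under exact knowledge?}
\smallskip

For a family $\mathfrak F$ of models, let $\fu[\mathfrak F]$ be the smallest fraction from which one rule matches the market almost surely in every model of $\mathfrak F$. Let $\NN$ be the family of smooth, time-homogeneous Markovian models that respect the sets $\mathcal K(\cdot)$ and lie in a neighborhood, with radii $\mathbf R$, of a reference model $\M_0$ for the \textsc{Sobolev} norm $H^{s,p}$. For $n\ge2$, $s\ge 0$ and $1<p<\infty$, and under Assumption \ref{asmp} below, our answer is
\begin{equation}\label{eq:main}
\inf_{\mathbf R}\ \fu[\NN]\;=\;
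\begin{cases}
\ \fu(T,x)\,, & \text{if } sp\le n-2\,,\\[2pt]
\ \fu_{\M_0}(T,x)\,, & \text{if } sp> n-2\,.
\end{cases}
\end{equation}
In the first case the value $\fu(T,x)$ is taken for every $\mathbf R$. Thus it is worth nothing to know that the market is a smooth time-homogeneous diffusion, even if its coefficients are known to any given accuracy in $H^{n/2-1,2}$. Sufficient accuracy in $H^{s,2}$ for one $s>n/2-1$ is worth almost as much as exact knowledge. The same dichotomy holds for superhedging smooth positive payoffs of linear growth.

Our starting point is the paper of \textsc{Wang} \cite{W}. It considers the supremum $\Phi$ of $\fu_\M$ over all admissible systems, and the supremum $\widehat\Phi$ over the time-homogeneous Markovian ones. It shows that $\Phi$ is a viscosity supersolution and $\widehat\Phi$ a viscosity subsolution of the HJB equation. It concludes that $\fu$ is a solution, provided that $\Phi$ is continuous and equals the upper-semicontinuous envelope $\widehat\Phi^*$. We show that this last hypothesis can fail. The Markovian systems do determine $\fu$, but through the cost of hedging in all of them at once, and this cost can exceed $\widehat\Phi$.

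\subsection{Preview}
Section \ref{sec:notation} sets up the models and their neighborhoods. Section \ref{sec:previous} introduces hedging prices and collects known tools. Section \ref{sec:results} states the results and discusses related work. Sections \ref{sec:below} and \ref{sec:above} prove the two cases of \eqref{eq:main}, and Section \ref{sec:gap} proves the failure of duality. Section \ref{sec:examples} gives examples. Appendix \ref{app} constructs the solution of the HJB equation.

\section{Notation and Terminology}\label{sec:notation}

Throughout, $n\ge2$, $\OO:=(0,\infty)^n$ and $\|y\|_1:=\sum_iy_i$ for $y\in\OO$. A functional on $[0,\infty)\times C([0,\infty);\OO)$ is \emph{nonanticipative} if it is progressively measurable for the raw canonical filtration. We fix smooth domains $G_1\Subset G_2\Subset\cdots$ with union $\OO$. The exit time of the state process from a domain $G$ is $\tau_G$, and $\tau_m:=\tau_{G_m}$. A \emph{cutoff} is a function in $C_c^\infty(\OO)$ with values in $[0,1]$.

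We write $\|\cdot\|_{s,p}$ for the norm of the \textsc{Bessel} potential space $H^{s,p}(\R^n)$, always with $s\ge0$ and $1<p<\infty$. For vectors and matrices we take the largest norm of an entry. For symmetric matrices we put $a:B:=\mathrm{Tr}(aB)$ and $a^y:=(y_iy_ja_{ij})_{i,j}$.

Let $\mathbb S_+(n)$ be the set of symmetric positive-definite matrices. We are given a collection $\mathbb K=\{\mathcal K(y)\}_{y\in\OO}$ of nonempty compact convex subsets of $\R^n\times\mathbb S_+(n)$. The projection of $\mathcal K(y)$ on the second factor is $\mathcal A(y)$, and
\[
\mathcal H(y,B):=\tfrac12\max_{a\in\mathcal A(y)}a^y:B\,.
\]

\begin{definition}\label{def:M}
\textbf{Admissible Systems:} An \emph{admissible system} $\M\in\MM(x)$ consists of a filtered probability space satisfying the usual conditions, an $n$-dimensional Brownian motion $W$, progressively measurable processes $\vartheta$ and $\sigma$, and a continuous adapted $\OO$-valued process $\X=(X_1,\dots,X_n)'$, such that
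\begin{equation}\label{eq:SDE}
\dd X_i(t)=X_i(t)\sum_{k=1}^n\sigma_{ik}(t)\big(\vartheta_k(t)\,\dd t+\dd W_k(t)\big),\qquad \X(0)=x\,,
\end{equation}
and $(\vartheta(t),\alpha(t))\in\mathcal K(\X(t))$ for $\alpha:=\sigma\sigma'$. It belongs to $\widehat\MM(x)$ if $\vartheta(t)$ and $\sigma(t)$ are time-independent Borel functions of $\X(t)$.
\end{definition}

A \emph{selection} is a $C^\infty$ map $\bk=(\boldsymbol\theta,\ba)$ on $\OO$ with $\bk(y)\in\mathcal K(y)$ for all $y$. With $\vartheta=\boldsymbol\theta(\X)$ and $\sigma=\ba(\X)^{1/2}$, equation \eqref{eq:SDE} has a pathwise unique strong solution $\X^\bk$ up to the time $\lim_m\tau_m$.

\begin{asmp}\label{asmp}
\textbf{Standing Assumption:}

\noindent\textbf{(i)} $\mathbb K$ is locally bounded, and $\mathcal A(\cdot)$ is continuous in the \textsc{Hausdorff} distance.

\noindent\textbf{(ii)} For every $y\in\OO$, the values $\ba(y)$ of selections are dense in $\mathcal A(y)$.

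\noindent\textbf{(iii)} We are given a \emph{reference} selection $\bk_0=(\boldsymbol\theta_0,\ba_0)$ that is nonexplosive: $\lim_m\tau_m=\infty$ a.s.\ for $\X^{\bk_0}$, from every starting point.
\end{asmp}

Condition (i) is also assumed in the main theorems of \cite{W}. It makes the matrices in $\mathcal A(y)$ uniformly positive-definite for $y$ in a compact set. Conditions (ii) and (iii) replace \cite[Assumption 4.4]{W}, which asks for locally \textsc{Lipschitz} selections of linear growth.

Let $\Sel$ be the set of selections that agree with $\bk_0$ outside some compact subset of $\OO$. These are nonexplosive too. Indeed, let $\bk=\bk_0$ off a compact subset $K$ of $G_m$. In finite time $\X^\bk$ makes only finitely many passages from $K$ to $\partial G_m$, and between $\partial G_m$ and its next visit to $K$ it moves as the reference diffusion. So each $\bk\in\Sel$ defines a system $\M^\bk\in\widehat\MM(x)$, unique in law. We put $\M_0:=\M^{\bk_0}$. By convexity of the sets $\mathcal K(y)$,
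\begin{equation}\label{eq:glue}
\chi\bk+(1-\chi)\widetilde\bk\in\Sel\qquad\text{for every cutoff $\chi$, selection $\bk$ and }\widetilde\bk\in\Sel\,.
\end{equation}

\begin{definition}\label{def:N}
\textbf{Neighborhoods of the Reference Model:} Fix a locally finite partition of unity $(\zeta_i)_{i\ge1}$ on $\OO$ consisting of cutoffs. For a sequence $\mathbf R=(R_i)_{i\ge1}$ of positive numbers, put
\[
\SelR:=\big\{\bk\in\Sel:\ \|\zeta_i(\bk-\bk_0)\|_{s,p}\le R_i\ \text{ for all } i\big\},\qquad \NN:=\{\M^\bk:\bk\in\SelR\}\,.
\]
\end{definition}

Since $\OO$ is not compact and $\mathbb K$ obeys no growth condition, we let the accuracy $R_i$ depend on the region. Note that $\SelR$ lies in the ordinary ball $\|\bk-\bk_0\|_{s,p}\le\sum_iR_i$.

\begin{remark}
In \cite{FK11,W} the coefficients must be nonanticipative functionals of $\X$, and \cite{W} requires a strong \textsc{Markov} property in $\widehat\MM(x)$. These restrictions do not affect Theorems \ref{thm:below}--\ref{thm:gap}. Our upper bounds hold for the larger classes, and the systems constructed for the lower bounds satisfy the restrictions.
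\end{remark}

\section{Interpretation and Previous Results}\label{sec:previous}

We fix a horizon $T>0$ and an initial configuration $x\in\OO$.

\subsection{Investment Rules}
An \emph{investment rule} is a nonanticipative $\R^n$-valued functional $\Pi$ that is locally square-integrable in time along every path. It gives the proportions of wealth held in the stocks; the rest is held in cash. The wealth $Z=Z^{z,\Pi}$ from initial capital $z>0$ satisfies $\dd Z/Z=\sum_i\Pi_i(t,\X)\,\dd X_i/X_i$. Under any admissible system, put
\[
L(t):=\exp\Big(-\int_0^t\vartheta'\,\dd W-\frac12\int_0^t|\vartheta|^2\,\dd u\Big).
\]
Then $LZ$ is a positive local martingale, so $\E[L(T)Z(T)]\le z$. The next lemma lets us work with numbers of shares instead of proportions.

\begin{lemma}\label{lem:rule}
Let $z>0$, let $H$ be a nonanticipative $\R^n$-valued functional with c\`adl\`ag paths, and let $\varphi>0$ be continuous on $[0,T]\times\OO$. There is an investment rule $\Pi$ such that $Z^{z,\Pi}=z+\int_0^\cdot H'\dd\X$ on $[0,T]$, under every admissible system in which the right-hand side dominates $\varphi(\cdot,\X(\cdot))$.
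\end{lemma}

\begin{proof}
By \cite{Ka}, one sequence of nonanticipative \textsc{Riemann} sums converges a.s., locally uniformly in time, to $\int_0^\cdot H'\dd\X$ under every system. Let $I$ be its limit superior where this is finite, and zero elsewhere. Take $\Pi_i(t,\omega):=\omega_i(t)H_i(t,\omega)/\max\{z+I(t,\omega),\varphi(t,\omega(t))\}$ for $t\le T$, and $\Pi:=0$ afterwards.
\end{proof}

\subsection{The Arbitrage Function of a Family}
Fix a payoff $g\in C^\infty(\OO)$ with $0<g(y)\le C_g(1+\|y\|_1)$. For $\mathfrak F\subset\MM(x)$ and $\M\in\MM(x)$ define
\begin{gather*}
\fv[\mathfrak F]:=\inf\big\{z>0:\ \exists\,\Pi\ \text{ such that } Z^{z,\Pi}(T)\ge g(\X(T))\ \text{ a.s.\ under every }\M\in\mathfrak F\big\},\\
\fv_\M:=\E\big[L(T)g(\X(T))\big].
\end{gather*}
We always have $\fv[\mathfrak F]\ge\sup_{\M\in\mathfrak F}\fv_\M$. We say that \emph{duality holds} for $\mathfrak F$ if there is equality.

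For $g(y)=\|y\|_1$ we put $\fu[\mathfrak F]:=\fv[\mathfrak F]/\|x\|_1$ and $\fu_\M(T,x):=\fv_\M/\|x\|_1$. The reciprocal of $\fu[\mathfrak F]$ is the highest return relative to the market that one rule can guarantee throughout $\mathfrak F$. The functions studied in \cite{FK11,W} are
\[
\fu(T,x)=\fu[\MM(x)]\,,\qquad \Phi(T,x)=\sup_{\M\in\MM(x)}\fu_\M(T,x)\,,\qquad \widehat\Phi(T,x)=\sup_{\M\in\widehat\MM(x)}\fu_\M(T,x)\,.
\]

\subsection{Previous Results}
We use three known facts. In them $G\Subset\OO$ is a smooth domain and $G_T:=(0,T)\times G$. Under the measure $\mathbb Q_G$ with density $L(T\wedge\tau_G)$, the process $\X(\cdot\wedge T\wedge\tau_G)$ is a bounded martingale.

\smallskip\noindent
\textbf{(K)} \cite[Sections 2.2 and 2.10]{Kr}. There is $C=C(\mathbb K,G,T)$ such that, under every admissible system and also under the associated $\mathbb Q_G$,
\[
\E\Big[\int_{t\wedge\tau_G}^{T\wedge\tau_G}|f(u,\X(u))|\,\dd u\ \Big|\ \mathcal F(t)\Big]\le C\|f\|_{L^{n+1}(G_T)}
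\]
for all Borel $f$ and $t\le T$. \textsc{It\^o}'s formula holds up to $T\wedge\tau_G$ for functions in the parabolic \textsc{Sobolev} space $W^{1,2}_q(G_T)$, $q\ge n+1$.

\smallskip\noindent
\textbf{(P)} \cite[Theorem 1.1]{DKL}. Let $n+2<q<\infty$, $f\in L^q(G_T)$ and $\varphi\in W^{1,2}_q(G_T)$. The equation $w_t-\mathcal H(y,D^2w)=f$ has a unique solution $w\in W^{1,2}_q(G_T)$ that equals $\varphi$ on the parabolic boundary, and $\|w\|_{W^{1,2}_q}\le C(\|f\|_{L^q}+\|\varphi\|_{W^{1,2}_q})$. The comparison principle holds in this class. The usual localization gives, for $G'\Subset G$, the interior estimate
\begin{equation}\label{eq:interior}
\|w\|_{W^{1,2}_q(G'_T)}\le C\big(\|f\|_{L^q(G_T)}+\|w\|_{L^\infty(G_T)}+\|w(0,\cdot)\|_{C^2(G)}\big).
\end{equation}

\smallskip\noindent
\textbf{(E)} \cite[Theorem 2.7]{DKL}. Let $0<\delta<1$, $n<q<\infty$, $\lambda>0$ and $\mathcal P(B):=\frac12\max\{c:B\ |\ \delta I\le c\le\delta^{-1}I\}$. For every $\phi\in L^q$ on the half-space $\{y_1>0\}$ there is $w\in W^2_q$ on this half-space with $\lambda w-\mathcal P(D^2w)=\phi$ and $\lambda\|w\|_{L^q}+\|D^2w\|_{L^q}\le C(n,q,\delta)\|\phi\|_{L^q}$.

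\smallskip
Consider now the \textsc{Cauchy} problem
\begin{equation}\label{eq:HJB}
v_t=\mathcal H(y,D^2v)\quad\text{a.e.\ in }(0,\infty)\times\OO\,,\qquad v(0,\cdot)=g\,.
\end{equation}
For $g=\|\cdot\|_1$, the substitution $v=\|y\|_1u$ turns it into the HJB equation of \cite{FK11,W}. Choose cutoffs $\psi_m$ supported in $G_m$ and equal to $1$ on $G_{m-1}$. Let $v_m$ be the solution of the equation in $(0,\infty)\times G_m$ with boundary data $\psi_mg$, given by (P). It vanishes on the lateral boundary. The following proposition is a routine consequence of (K) and (P); it is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:HJB}
The functions $v_m$ increase to a positive continuous function $v$. It is the smallest nonnegative solution of \eqref{eq:HJB} that lies in $W^{1,2}_q(G_T)$ for all $q<\infty$, $G$ and $T$, and
\[
\fv[\MM(x)]\le v(T,x)\,.
\]
Let $v^0$ be the function obtained in this way from the sets $\{\bk_0(y)\}$. It is smooth on $[0,\infty)\times\OO$, and $v^0(T,x)=\fv_{\M_0}=\fv[\{\M_0\}]$.
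\end{proposition}

\section{The Threshold}\label{sec:results}

\subsection{Main Results}
Recall that $n\ge2$, $s\ge0$, $1<p<\infty$, and that Assumption \ref{asmp} is in force. We put $\beta:=\min\{1,\,p/(n+2)\}$.

\begin{theorem}\label{thm:below}
\textbf{At and Below the Threshold:} If $sp\le n-2$, then for every $\mathbf R$,
\[
\fv[\NN]\;=\;\fv[\widehat\MM(x)]\;=\;\fv[\MM(x)]\;=\;\sup_{\M\in\MM(x)}\fv_\M\;=\;v(T,x)\,.
\]
This number is also the supremum of $\fv[\mathfrak F]$ over the finite subfamilies $\mathfrak F$ of $\NN$. In particular, $\fu[\NN]=\fu[\widehat\MM(x)]=\fu(T,x)=\Phi(T,x)$.
\end{theorem}

\begin{theorem}\label{thm:above}
\textbf{Above the Threshold:} If $sp>n-2$, there are finite constants $C_i$, independent of $\mathbf R$ and $x$, such that
\[
v^0(T,x)\;\le\;\fv[\NN]\;\le\;v^0(T,x)+\sum_iC_iR_i^{\beta}\,.
\]
\end{theorem}

Together these theorems give \eqref{eq:main}. The prices of the individual models show no such threshold.

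\begin{theorem}\label{thm:gap}
\textbf{Failure of Duality:}

\noindent\textbf{(i)} For all $s$ and $p$ there are finite constants $C_i$, independent of $\mathbf R$ and $x$, such that
\[
\fv_\M\le\fv[\{\M\}]\le v^0(T,x)+\sum_iC_iR_i^\beta\qquad\text{for every }\M\in\NN\,.
\]
Hence, if $sp\le n-2$, duality fails for $\NN$ as soon as $\sum_iC_iR_i^\beta<v(T,x)-v^0(T,x)$.

\noindent\textbf{(ii)} For every $n\ge2$ there are a collection $\mathbb K$, satisfying Assumption \ref{asmp} and the hypotheses of \cite[Theorem 4.6]{W}, and a pair $(T,x)$, such that
\[
\widehat\Phi^*(T,x)<\Phi(T,x)=\fu[\widehat\MM(x)]\,.
\]
\end{theorem}

Under a \textsc{Lipschitz} condition, the lower bound of Theorem \ref{thm:below} extends to claims on the whole path.

\begin{theorem}\label{thm:path}
\textbf{Path-Dependent Claims:} Let $sp\le n-2$. Suppose in addition that $\mathcal K(\cdot)$ is locally \textsc{Lipschitz} in the \textsc{Hausdorff} distance, and that the values of selections are dense in every $\mathcal K(y)$. Let $\xi\ge0$ be lower-semicontinuous on $C([0,T];\OO)$. If $Z^{z,\Pi}(T)\ge\xi(\X)$ a.s.\ under every system in $\NN$, then $z\ge\E[L(T)\xi(\X)]$ under every system in $\MM(x)$ with $\sigma=\alpha^{1/2}$.
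\end{theorem}

\subsection{Discussion of Related Work}
The uncertain volatility model is due to \textsc{Avellaneda, Levy \& Par\'as} \cite{ALP} and \textsc{Lyons} \cite{Ly}. Its duality theory was developed in \cite{DM,STZ,NS}, among others, and in \cite{BBKN} with local martingale deflators. The identity $\fu=\Phi$ is a duality of this type. It appears under additional hypotheses in \cite{FK11,W}, and we do not regard it as the new part of Theorem \ref{thm:below}. Dynamic programming in this literature rests on families that are stable under pasting; see \cite[Section 3]{NS}. The families $\widehat\MM(x)$ and $\NN$ are in general not stable under pasting, and our contribution concerns their prices.

\textsc{Chau} \cite{Ch} gives a one-period example in which a robust price exceeds every individual price. It is also known that one incomplete stochastic volatility model can have a superhedging price of worst-case type \cite{CPT,DN}. There the cause is an untraded source of noise, whereas every model in $\NN$ is complete.

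Several ingredients of the proofs have a history. The exponent $n-2$ comes from the classical facts that a Brownian path has zero two-dimensional \textsc{Hausdorff} measure, and that such sets have zero $(s,p)$-capacity when $sp\le n-2$; see \cite[Chapter 5]{AH} for the latter. The opponent in Section \ref{sec:below} fixes a function only where it has been observed, like the resisting oracles of \cite{NY}. Formula \eqref{eq:track} is the tracking-error bound of \cite{EJS}. The dyadic splitting of time in Lemma \ref{lem:energy} is familiar from the study of self-intersections \cite{LG}. For ranges of discrete uniformly elliptic martingales, see \cite{MP}.

\section{The Proofs of Theorems \ref{thm:below} and \ref{thm:path}: At and Below the Threshold}\label{sec:below}

We first describe the idea. An opponent wants to change the coefficients at the times $t_1,t_2,\dots$ of a grid. At time $t_j$ he keeps the old function on a thin neighborhood of the path observed so far, and installs the new one elsewhere. The path is a \textsc{Lebesgue} null set, so by (K) the process will spend little time in this neighborhood. At time $T$ he restores the reference function away from the whole path. When $sp\le n-2$, this can be done so that the final function is as close to $\bk_0$ in $H^{s,p}$ as we wish.

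The opponent needs only countably many final functions, and the realized path is also the path of the corresponding Markovian model. A rule that succeeds with probability one in each of these models therefore succeeds against him. The requirement of probability one is essential to this argument, since each final function may occur with very small probability.

In this section $sp\le n-2$.

\subsection{Thin Paths}
Call a compact set $E\subset\OO$ \emph{thin} if there is a sequence of cutoffs, supported in one compact set and each equal to $1$ near $E$, that tends to $0$ in $H^{s,p}$. Such a sequence also tends to $0$ in $L^{n+1}$. Compact subsets of thin sets are thin.

\begin{lemma}\label{lem:thin}
For every $\bk\in\Sel$, the set $\X^\bk([0,T])$ is a.s.\ thin.
\end{lemma}

\begin{proof}
It suffices to treat the range $E$ of $Y:=\X^\bk(\cdot\wedge T\wedge\tau_m)$ under the equivalent measure $\mathbb Q_{G_m}$, for each large $m$. Let $E_r$ be the open $r$-neighborhood of $E$. Let $N_r$ count the successive times at which $Y$ has moved a distance $r$ from its position at the previous such time. By orthogonality of martingale increments, $r^2\,\E N_r\le\E|Y(T)-x|^2<\infty$. The set $E$ is covered by $N_r+1$ closed balls of radius $r$. By \textsc{Fatou}'s lemma, a.s.\ there is a sequence $r\downarrow0$ along which
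\begin{equation}\label{eq:volume}
|E_{3r}|=O(r^{n-2})\,.
\end{equation}

We claim that $|E|=0$ a.s. For $n\ge3$ this follows from \eqref{eq:volume}. For $n=2$, fix $y\ne x$, and let $\rho$ be the distance to $y$ in linear coordinates in which $\ba(y)^y$ is the identity. The coefficients are smooth. So near $y$ the generator maps $-\log\rho$ to $O(\rho^{-1})$, and it maps $\sqrt\rho$ to $\frac18\rho^{-3/2}+O(\rho^{-1/2})$. Thus $-\log\rho-\sqrt\rho$ is superharmonic in a punctured neighborhood of $y$, and it tends to $+\infty$ at $y$. Hence $y\notin E$ a.s., and \textsc{Fubini}'s theorem proves the claim.

Let $\chi_r$ be the indicator of $E_{2r}$, mollified at scale $r$. For small $r$ it is a cutoff, equal to $1$ on $E_r$ and zero outside $E_{3r}$. For integers $k\ge0$ we have $\|\chi_r\|_{k,p}\le C_kr^{-k}|E_{3r}|^{1/p}$, and interpolation gives
\[
\|\chi_r\|_{s,p}\le Cr^{-s}|E_{3r}|^{1/p}.
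\]
Since $sp\le n-2$, this is bounded along the sequence in \eqref{eq:volume}. Since $|E|=0$, we also have $\chi_r\to0$ in $L^p$. So this sequence tends weakly to $0$ in the reflexive space $H^{s,p}$. By \textsc{Mazur}'s lemma, some finite convex combinations of its terms tend to $0$ in norm. They are cutoffs equal to $1$ near $E$.
\end{proof}

\subsection{Pasting in Space}
Fix $\mathbf R$, a filtered probability space with a Brownian motion $W$, a grid $0=t_0<\dots<t_N=T$, and $\eta>0$. We realize all the processes $\X^\bk$, $\bk\in\Sel$, on this space, with the same $W$ and the same starting point $x$.

\begin{lemma}\label{lem:paste}
Suppose that at each time $t_j$, $j<N$, a target $\bk_{(j)}$ is chosen from a finite subset of $\Sel$ in an $\mathcal F(t_j)$-measurable way; it may depend on the path constructed up to $t_j$. Then there is an admissible system on this space, with $\sigma=\alpha^{1/2}$, that has the following properties.

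\noindent\textbf{(a)} For $j<N$ there is an $\mathcal F(t_j)$-measurable, countably valued random cutoff $\chi_j$ with $\|\chi_j\|_{L^{n+1}}\le\eta$ and
\[
\big|(\vartheta,\alpha)(t)-\bk_{(j)}(\X(t))\big|\le\chi_j(\X(t))\,\mathrm{diam}\,\mathcal K(\X(t))\,,\qquad t_j\le t<t_{j+1}\,.
\]

\noindent\textbf{(b)} There is a countably valued random element $\bh$ of $\SelR$ such that, a.s.\ on $\{\bh=\bk\}$, we have $\X=\X^\bk$, and any investment rule produces the same wealth as under $\M^\bk$.
\end{lemma}

\begin{proof}
For each pair $A\subset B$ of finite unions of closed rational cubes in $\OO$, take a countable $C^\infty$-dense subset of the cutoffs that equal $1$ on $A$ and are supported in $B$. Arrange all these functions in one list. A cutoff that equals $1$ near a compact set $E$ can be approximated in $C_c^\infty(\OO)$ by listed cutoffs that equal $1$ near $E$.

We construct $\mathcal F(t_j)$-measurable, countably valued elements $\bh_j$ of $\Sel$. Put $\chi_0:=0$, $\bh_0:=\bk_{(0)}$ and $\bk_{(N)}:=\bk_0$. Let $1\le j\le N$. Given $\bh_{j-1}$, let $\X:=\X^{\bh_{j-1}}$ on $[0,t_j]$ and $E_j:=\X([0,t_j])$. By Lemma \ref{lem:thin} and countability, $E_j$ is a.s.\ thin. Let $\chi_j$ be the first listed cutoff $\chi$ that equals $1$ near $E_j$ and satisfies
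\[
\|\chi\|_{L^{n+1}}\le\eta\quad\text{if }j<N,\qquad\qquad \|\zeta_i\,\chi\,(\bh_{N-1}-\bk_0)\|_{s,p}\le R_i\ \text{ for all }i\quad\text{if }j=N.
\]
Such a cutoff exists because $E_j$ is thin. For $j=N$ we use here that only finitely many of the functions $\zeta_i(\bh_{N-1}-\bk_0)$ are nonzero, and that multiplication by each of them is bounded on $H^{s,p}$. The choice is $\mathcal F(t_j)$-measurable, since the paths on $[0,t_j]$ that stay in the interior of $\{\chi=1\}$ form an open set. Put
\[
\bh_j:=\chi_j\,\bh_{j-1}+(1-\chi_j)\,\bk_{(j)}\,,
\]
which lies in $\Sel$ by \eqref{eq:glue}.

If two selections agree on an open set, their solutions agree until they leave it, by pathwise uniqueness. We apply this to the countably many possible pairs $(\bh_{j-1},\bh_j)$. Since $\bh_j=\bh_{j-1}$ near $E_j$, we get $\X^{\bh_j}=\X^{\bh_{j-1}}$ on $[0,t_j]$ a.s. So the definitions of $\X$ are consistent. Finally put $\bh:=\bh_N\in\SelR$, $t_{N+1}:=\infty$, and $\X:=\X^{\bh}$ on $[0,\infty)$.

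On $[t_j,t_{j+1})$ we have $\X=\X^{\bh_j}$, and $\bh_j$ is $\mathcal F(t_j)$-measurable. Hence $\X$ is adapted and solves \eqref{eq:SDE} with $(\vartheta,\alpha):=\bh_j(\X)$ on this interval. This is an admissible system, and (a) holds by the definition of $\bh_j$.

Later modifications do not change $\bh_j$ on $E_{j+1}$, so $(\vartheta,\alpha)=\bh(\X)$ at all times. Thus on $\{\bh=\bk\}$ the paths and coefficients of our system are those of $\M^\bk$. In both systems $\log Z^{z,\Pi}$ is the sum of $\log z$, a time integral and an integral against $W$, and the integrands agree on this event. By the local property of stochastic integrals, which holds on arbitrary events \cite[Section IV.2]{Pr}, the two wealth processes agree a.s.\ on it.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Fix $m$ with $x\in G_m$, and $\eps>0$. Constants $C$ below do not depend on $\eps$. Put $\Gamma(t,y):=D^2v_m(T-t,y)$. This function lies in $L^q((0,T)\times G_m)$ for every $q<\infty$.

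\emph{Step 1: the targets.} We claim that there are a grid and deterministic $\bk_{(j)}=(\boldsymbol\theta_{(j)},\ba_{(j)})\in\Sel$ for which the function
\[
e(t,y):=\mathcal H(y,\Gamma(t,y))-\tfrac12\,\ba_{(j)}(y)^y:\Gamma(t,y)\,,\qquad t_j\le t<t_{j+1}\,,
\]
has norm at most $\eps$ in $L^{n+1}((0,T)\times G_m)$. This expression is \textsc{Lipschitz} in $\Gamma$, uniformly over all selections. So we may replace $\Gamma$ by an $L^{n+1}$-approximation that equals a continuous function $B_j(y)$ on each $[t_j,t_{j+1})\times\overline G_m$. By Assumption \ref{asmp}(ii), at each point of $\overline G_m$ some selection comes as close as we wish to the maximum defining $\mathcal H(y,B_j(y))$. By continuity it does so on a neighborhood of that point. We combine finitely many such selections by a smooth partition of unity, using $\bk_0$ outside a compact set. The result lies in $\Sel$ by convexity, and the claim follows.

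\emph{Step 2: the pasted system is nearly optimal.} Let $\M$ be the system of Lemma \ref{lem:paste} for these targets and $\eta:=\eps^2/N$. Write $\chi(t):=\chi_j(\X(t))$ on $[t_j,t_{j+1})$, and let $\E^m$ be expectation under $\mathbb Q_{G_m}$. Apply \textsc{It\^o}'s formula to $v_m(T-t,\X(t))$. The boundary values of $v_m$ and property (a) give
\[
v_m(T,x)\le\E^m\big[g(\X(T))\,\mathbf 1_{\{\tau_m>T\}}\big]+\E^m\int_0^{T\wedge\tau_m}\Big(e(t,\X(t))+C\chi(t)\,|\Gamma(t,\X(t))|\Big)\dd t\,.
\]
The first term is at most $\fv_\M$. By (K), the contribution of $e$ is at most $C\eps$, and $\E^m\int_0^{T\wedge\tau_m}|\Gamma|^2\dd t\le C$. Applying (K) conditionally on each $\mathcal F(t_j)$, we get $\E^m\int_0^{T\wedge\tau_m}\chi^2\,\dd t\le CN\eta=C\eps^2$. By the \textsc{Cauchy-Schwarz} inequality,
\begin{equation}\label{eq:near}
v_m(T,x)\le\fv_\M+C\eps\,.
\end{equation}

\emph{Step 3: return to the Markovian models.} Let $F$ be a finite set of values of $\bh$, and $\mathfrak F:=\{\M^\bk:\bk\in F\}\subset\NN$. Suppose that $Z^{z,\Pi}(T)\ge g(\X(T))$ a.s.\ under every member of $\mathfrak F$. By (b), the same inequality holds under $\M$, a.s.\ on $\{\bh\in F\}$. Wealth is positive, so under $\M$
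\[
z\ge\E\big[L(T)Z^{z,\Pi}(T)\big]\ge\E\big[L(T)g(\X(T))\,\mathbf 1_{\{\bh\in F\}}\big].
\]
As $F$ exhausts the values of $\bh$, the right-hand side increases to $\fv_\M$.

Now let $\eps\to0$ and then $m\to\infty$ in \eqref{eq:near}. We find that $v(T,x)$ is a lower bound both for $\sup_{\MM(x)}\fv_\M$ and for the supremum of $\fv[\mathfrak F]$ over finite $\mathfrak F\subset\NN$. All the quantities in the theorem lie between one of these two suprema and $\fv[\MM(x)]$. The latter is at most $v(T,x)$ by Proposition \ref{prop:HJB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Fix a system with $\sigma=\alpha^{1/2}$ and write $\kappa:=(\vartheta,\alpha)$. Fix $m$ with $x\in G_m$, and $\eps>0$. By compactness and \eqref{eq:glue}, there is a finite set $\Sel_\eps\subset\Sel$ whose values are $\eps$-dense in $\mathcal K(y)$ for every $y\in\overline G_{m+1}$. Choose an adapted step process $\bar\kappa$ with $\E\int_0^{T\wedge\tau_m}|\kappa-\bar\kappa|^2\dd t\le\eps^2$, and a grid such that $\bar\kappa$ is constant on each $[t_j,t_{j+1})$.

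Apply Lemma \ref{lem:paste} on the same space, and mark the resulting system with tildes. As target $\bk_{(j)}$ take the first $\bk\in\Sel_\eps$ that minimizes $|\bk(\widetilde\X(t_j))-\bar\kappa(t_j)|$. Let $\rho:=T\wedge\tau_m\wedge\widetilde\tau_{m+1}$. For $t<\rho$ in $[t_j,t_{j+1})$, the \textsc{Lipschitz} property of $\mathcal K(\cdot)$ bounds this minimum by $\eps+|\bar\kappa-\kappa|(t)+C|\X(t)-\widetilde\X(t_j)|$. With (a), this yields
\[
|\widetilde\kappa-\kappa|(t)\le C|\widetilde\X-\X|(t)+2|\bar\kappa-\kappa|(t)+\eps+C_\eps|\widetilde\X(t)-\widetilde\X(t_j)|+C\chi_j(\widetilde\X(t))\,,
\]
where $C$ does not depend on $\eps$, and $C_\eps$ does not depend on the grid or on $\eta$. Refine the grid, and then take $\eta$ small and use (K). The last two terms then have norm at most $\eps$ in $L^2(\mathbf 1_{\{t<\rho\}}\dd t\,\dd\mathbb P)$.

The coefficients of \eqref{eq:SDE} are locally \textsc{Lipschitz} functions of $(\X,\kappa)$. The inequalities of \textsc{Doob} and \textsc{Gronwall} therefore give
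\[
\E\Big[\sup_{t\le\rho}|\widetilde\X-\X|^2(t)+\int_0^\rho|\widetilde\kappa-\kappa|^2\dd t\Big]\le C\eps^2 .
\]
In particular $\mathbb P(\widetilde\tau_{m+1}\le T<\tau_m)\to0$ as $\eps\to0$. So on $\{\tau_m>T\}$ we have, in probability, $\widetilde\X\to\X$ uniformly on $[0,T]$ and $\widetilde L(T)\to L(T)$. By (b), $z\ge\E[\widetilde L(T)\xi(\widetilde\X)]$. \textsc{Fatou}'s lemma along a subsequence gives $z\ge\E[L(T)\xi(\X)\mathbf 1_{\{\tau_m>T\}}]$. Let $m\to\infty$.
\end{proof}

\section{The Proof of Theorem \ref{thm:above}: Above the Threshold}\label{sec:above}

The investor will use the hedge of the reference model. Its error is controlled by integrals $\int|f(\X(t))|\,\dd t$, where $f$ is an entry of $\ba-\ba_0$. Estimate (K) bounds the mean of such an integral for each fixed $f$. That is not enough, because we have just seen that $f$ may in effect be chosen along the path. We need one hedge that covers all $f$ at once.

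\begin{theorem}\label{thm:trace}
\textbf{A Trace Inequality along the Path:} Let $sp>n-2$, and let $K\subset\OO$ be compact. There are a constant $C$ and a bounded nonanticipative functional $H$ with c\`adl\`ag paths such that, under every admissible system, almost surely,
\[
\int_0^t|f\mathbf 1_K|(\X(u))\,\dd u\;\le\;\|f\|_{s,p}^{\beta}\,\|f\|_{L^\infty}^{1-\beta}\,\Big(C+\int_0^tH'\dd\X\Big)
\]
holds simultaneously for all $t\le T$ and all $f\in C_c^\infty(\R^n)$.
\end{theorem}

No regularity of $\alpha(\cdot)$ is assumed here. By Lemma \ref{lem:thin}, the inequality is false when $sp\le n-2$ and $x$ is interior to $K$. The proof starts from a hedging form of (K) at scale $r$.

\begin{lemma}\label{lem:one}
Let $K\subset\OO$ be compact and $n+1\le q<\infty$. There is a constant $C$ with the following property. For every $r\in(0,\sqrt T\,]$ and every bounded Borel function $\phi\ge0$ vanishing outside $K$, there is a continuous $h:\OO\to\R^n$ with $|h|\le Cr^{1-n/q}\|\phi\|_{L^q}$ such that, a.s.\ under every admissible system,
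\[
\int_{t_1}^{t_2}\phi(\X)\,\dd u\le Cr^{2-n/q}\|\phi\|_{L^q}+\int_{t_1}^{t_2}h(\X)'\dd\X\qquad\text{whenever }0\le t_2-t_1\le r^2 .
\]
\end{lemma}

\begin{proof}
Take a cutoff $\zeta$ equal to $1$ on $K$. Choose $\delta$ so that $\delta I\le a^y\le\delta^{-1}I$ for $y\in\mathrm{supp}\,\zeta$ and $a\in\mathcal A(y)$. Let $w$ be given by (E) with $\lambda=r^{-2}$. The embedding $W^2_q\subset C^1$ on the half-space, rescaled by $r$, gives
\[
\|w\|_{L^\infty}+r\|Dw\|_{L^\infty}\le Cr^{-n/q}\big(\|w\|_{L^q}+r^2\|D^2w\|_{L^q}\big)\le Cr^{2-n/q}\|\phi\|_{L^q}\,.
\]
Hence, for a.e.\ $y\in\OO$ and all $a\in\mathcal A(y)$,
\[
\tfrac12\,a^y:D^2(\zeta w)\le\zeta\,\mathcal P(D^2w)+C(|w|+|Dw|)\le-\phi+Cr^{-n/q}\|\phi\|_{L^q}\,.
\]
Apply \textsc{It\^o}'s formula to $(\zeta w)(\X)$ on $[t_1,t_2]$, and take $h:=D(\zeta w)$.
\end{proof}

For $j\ge0$, let $\mathcal Q_j$ be the partition of $\R^n$ into half-open dyadic cubes of side $\ell_j:=2^{-j}$. For a time interval $I$ and a cube $Q$, put $\nu_I(Q):=\int_I\mathbf 1_{Q\cap K}(\X(u))\,\dd u$. The concentration of the occupation measure at scale $\ell_j$ is measured by
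\[
\mathcal E_j(t):=\sum_{Q\in\mathcal Q_j}\nu_{[0,t]}(Q)^{1+1/q}.
\]

\begin{lemma}\label{lem:energy}
Let $K$ and $q$ be as in Lemma \ref{lem:one}. There are a constant $C$ and nonanticipative c\`adl\`ag functionals $H_j$ with $|H_j|\le C\ell_j^{2/q}$ such that, a.s.\ under every admissible system,
\[
\mathcal E_j(t)\le C(1+j)\,\ell_j^{2/q}+\int_0^tH_j'\,\dd\X\,,\qquad t\le T,\quad j\ge0\,.
\]
\end{lemma}

\begin{proof}
Write $\ell:=\ell_j$ and $\phi_I:=\sum_{Q\in\mathcal Q_j}\nu_I(Q)^{1/q}\mathbf 1_{Q\cap K}$. By the chain rule,
\begin{equation}\label{eq:chain}
\mathcal E_j(t)=(1+1/q)\int_0^t\phi_{[0,u)}(\X(u))\,\dd u\,.
\end{equation}
Let $\bar\phi_I$ be obtained by rounding each nonzero coefficient of $\phi_I$ up to an integer power of $2$. It ranges over a countable set of functions, because only finitely many cubes meet $K$. It is known at the end of $I$. On every path,
\begin{equation}\label{eq:norm}
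\|\bar\phi_I\|_{L^q}\le2\,(\ell^n|I|)^{1/q}.
\end{equation}

For $1\le k\le2j$, put $r_k^2:=2^{-k}T$ and $I_{k,i}:=[\,ir_k^2,(i+1)r_k^2)$, $0\le i<2^k$. For $u<T$, the interval $[0,u)$ is the disjoint union of those $I_{k,2i}$ for which $u\in I_{k,2i+1}$, and of a remainder of length at most $T\ell^2$. Since $z\mapsto z^{1/q}$ is subadditive,
\begin{equation}\label{eq:split}
\phi_{[0,u)}\le(T\ell^2)^{1/q}+\sum_{k=1}^{2j}\ \sum_{0\le i<2^{k-1}}\mathbf 1_{I_{k,2i+1}}(u)\,\bar\phi_{I_{k,2i}}\,.
\end{equation}

The function $\bar\phi_{I_{k,2i}}$ is known at the start of $I_{k,2i+1}$. We apply Lemma \ref{lem:one} on $I_{k,2i+1}$, with $r=r_k$, to each of its countably many values, and call the resulting integrand $h_{k,i}$. By \eqref{eq:norm},
\[
r_k^{-n/q}\,\|\bar\phi_{I_{k,2i}}\|_{L^q}\le2\,\ell^{2/q}\,(\ell/r_k)^{(n-2)/q}\le C\ell^{2/q},
\]
because $n\ge2$ and $r_k\ge\sqrt T\,\ell$. Therefore $|h_{k,i}|\le Cr_k\ell^{2/q}$, and
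\[
\int_{I_{k,2i+1}\cap[0,t]}\bar\phi_{I_{k,2i}}(\X)\,\dd u\le Cr_k^2\,\ell^{2/q}+\int_{I_{k,2i+1}\cap[0,t]}h_{k,i}(\X)'\dd\X\,.
\]
For fixed $k$ there are fewer than $T/r_k^2$ intervals, so their constants add up to at most $C\ell^{2/q}$. By \eqref{eq:chain} and \eqref{eq:split}, the asserted inequality holds with
\[
H_j(u):=(1+1/q)\sum_{k,i}\mathbf 1_{I_{k,2i+1}}(u)\,h_{k,i}(\X(u))\,.
\]
At most one term for each $k$ is nonzero at any time. Hence $|H_j|\le C\ell^{2/q}\sum_kr_k\le C\ell^{2/q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trace}]
Define $q$, $\varsigma$ and $\eps$ by
\[
q+1:=\max\{p,n+2\}\,,\qquad \varsigma\,(q+1):=\min\{sp,n\}=:n-2+2\eps\,.
\]
Then $\beta=p/(q+1)$, $\eps>0$, $0<\varsigma<1$ and $\varsigma\le s\beta$. By homogeneity we may assume that $\|f\|_{s,p}^\beta\|f\|_{L^\infty}^{1-\beta}=1$.

Let $f=\sum_{k\ge0}f_k$ be a \textsc{Littlewood-Paley} decomposition. We have $\|f_k\|_{L^p}\le C2^{-ks}\|f\|_{s,p}$ and $\|f_k\|_{L^\infty}\le C\|f\|_{L^\infty}$, so $\|f_k\|_{L^{q+1}}\le C2^{-k\varsigma}$. Summing, and using \textsc{Bernstein}'s inequality, we get
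\[
\|f\|_{L^{q+1}}\le C\,,\qquad\|f(\cdot+z)-f\|_{L^{q+1}}\le C\sum_k\min\{1,2^k|z|\}\,2^{-k\varsigma}\le C|z|^\varsigma .
\]
Let $A_jf$ be the function that equals the average of $f$ on each cube of $\mathcal Q_j$. By \textsc{Jensen}'s inequality, $\|f-A_jf\|_{L^{q+1}}\le C\ell_j^\varsigma$. Put $d_0:=A_0f$ and $d_j:=A_jf-A_{j-1}f$. Then $f=\sum_jd_j$ everywhere, $d_j$ has a constant value $d_j(Q)$ on each $Q\in\mathcal Q_j$, and
\begin{equation}\label{eq:coeff}
\sum_{Q\in\mathcal Q_j}|d_j(Q)|^{q+1}=\ell_j^{-n}\|d_j\|_{L^{q+1}}^{q+1}\le C\ell_j^{\,2\eps-2}.
\end{equation}

For $d,\nu\ge0$ and $\eta>0$ we have $d\nu\le\eta^{-q}d^{\,q+1}+\eta\,\nu^{1+1/q}$. We use this at scale $j$ with $\eta_j:=\ell_j^{(\eps-2)/q}$. By \eqref{eq:coeff}, on every path,
\[
\int_0^t|f\mathbf 1_K|(\X)\,\dd u\le\sum_j\sum_{Q\in\mathcal Q_j}|d_j(Q)|\,\nu_{[0,t]}(Q)\le C\sum_j\ell_j^{\,\eps}+\sum_j\eta_j\,\mathcal E_j(t)\,.
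\]
The right-hand side no longer involves $f$. By Lemma \ref{lem:energy},
\[
\eta_j\,\mathcal E_j(t)\le C(1+j)\,\ell_j^{\eps/q}+\int_0^t\eta_jH_j'\,\dd\X\,,\qquad|\eta_jH_j|\le C\ell_j^{\eps/q}.
\]
The constants are summable. The series $H:=\sum_j\eta_jH_j$ converges uniformly, so $H$ is bounded, nonanticipative and c\`adl\`ag. Under each system, the integrals of its partial sums converge to $\int_0^\cdot H'\dd\X$ uniformly on $[0,T]$ in probability. Summing over $j$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
The first inequality holds because $\M_0\in\NN$. Let $\bk=(\boldsymbol\theta,\ba)\in\SelR$. The function $v^0$ solves $v^0_t=\frac12\ba_0(y)^y:D^2v^0$, and $D^2v^0$ is bounded on each $[0,T]\times\mathrm{supp}\,\zeta_i$. Under $\M^\bk$, \textsc{It\^o}'s formula therefore gives
\begin{equation}\label{eq:track}
v^0(T-t,\X(t))\le v^0(T,x)+\int_0^tDv^0(T-u,\X(u))'\dd\X(u)+\sum_iB_i\int_0^t|\zeta_i(\ba-\ba_0)|(\X)\,\dd u\,,
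\end{equation}
with constants $B_i$ independent of $\bk$, $\mathbf R$ and $x$.

Each entry of $\zeta_i(\ba-\ba_0)$ has $H^{s,p}$-norm at most $R_i$. By local boundedness of $\mathbb K$, its supremum norm is bounded by a constant depending only on $i$. Apply Theorem \ref{thm:trace} with $K=\mathrm{supp}\,\zeta_i$. It bounds the $i$-th term of the sum in \eqref{eq:track} by
\[
R_i^\beta\Big(C_i+\int_0^t(H^i)'\dd\X\Big),\qquad\text{where }|H^i|\le C_i\,,
\]
and where neither $C_i$ nor $H^i$ depends on $\bk$, $\mathbf R$ or $x$.

We may assume that $z:=v^0(T,x)+\sum_iC_iR_i^\beta$ is finite. Then the series in
\[
H(t,\omega):=Dv^0(T-t,\omega(t))+\sum_iR_i^\beta H^i(t,\omega)
\]
converges uniformly. Under every system in $\NN$ we obtain $z+\int_0^tH'\dd\X\ge v^0(T-t,\X(t))>0$ for $t\le T$. Lemma \ref{lem:rule} turns $H$ into one investment rule with $Z^{z,\Pi}(T)\ge g(\X(T))$ under all these systems.
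\end{proof}

\section{The Proof of Theorem \ref{thm:gap}: Failure of Duality}\label{sec:gap}

\begin{proof}[Proof of (i)]
Fix $\bk\in\SelR$. Inequality \eqref{eq:track} holds for all $s$ and $p$, and only finitely many terms of its sum are nonzero. Apply Lemma \ref{lem:one} to $\phi=|\zeta_i(\ba-\ba_0)|$, with $r^2=T$ and $q=\max\{p,n+2\}$. Since $\|\phi\|_{L^q}\le\|\phi\|_{L^p}^\beta\|\phi\|_{L^\infty}^{1-\beta}$, the $i$-th term is at most $C_iR_i^\beta+\int_0^th_i(\X)'\dd\X$. Here $h_i$ depends on $\bk$, but $C_i$ does not. Lemma \ref{lem:rule} now gives the bound on $\fv[\{\M^\bk\}]$. The last assertion follows from Theorem \ref{thm:below}.
\end{proof}

For part (ii) we construct sets for which the least favorable covariance at a given point depends on the time remaining. A time-homogeneous system must then be wrong during part of the horizon.

\begin{proof}[Proof of (ii)]
\emph{Step 1: the example.} Let $g=\|\cdot\|_1$, $\boldsymbol\theta_0=0$ and $\ba_0(y)=\mathrm{diag}(y_1^2,\dots,y_n^2)$. Under $\M_0$ the stocks are reciprocals of independent three-dimensional \textsc{Bessel} processes. With $\mathsf N$ the standard normal distribution function, the classical formula for their means gives
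\[
v^0(t,y)=\sum_iy_i\Big(2\,\mathsf N\Big(\frac1{y_i\sqrt t}\Big)-1\Big),\qquad\frac12\,y_i^4D^2_{ii}v^0(t,y)=-t^{-3/2}\,\mathsf N'\Big(\frac1{y_i\sqrt t}\Big).
\]
Let $\zeta$ be a cutoff equal to $1$ near $\bar x:=(\frac12,1,\dots,1)'$, and $b(y):=\zeta(y)\,\mathrm{diag}(2y_1^2,-y_2^2,0,\dots,0)$. For $0<\eps\le1/4$ put
\[
\mathcal K_\eps(y):=\big\{\big(0,\ \ba_0(y)+\eps\gamma\,b(y)\big):|\gamma|\le1\big\}.
\]
Constant values of $\gamma$ give selections whose square roots grow linearly. So Assumption \ref{asmp} and the hypotheses of \cite[Theorem 4.6]{W} hold. The function
\[
\psi(t,y):=\tfrac12\,b(y)^y:D^2v^0(t,y)=\zeta(y)\,t^{-3/2}\Big[\mathsf N'\Big(\frac1{y_2\sqrt t}\Big)-2\,\mathsf N'\Big(\frac1{y_1\sqrt t}\Big)\Big]
\]
is bounded. At $y=\bar x$ it has the sign of $3/(2t)-\log2$. Hence there are a closed ball $B$ centered at $\bar x$ and a number $\delta>0$ with
\begin{equation}\label{eq:sign}
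\psi\ge\delta\ \text{ on }[1,2]\times B\,,\qquad\psi\le-\delta\ \text{ on }[3,4]\times B\,.
\end{equation}
Fix a smooth domain $G\Subset\OO$ containing $\mathrm{supp}\,\zeta$, and a finite $q>n+2$. Below, $L^q$-norms are over $(0,7)\times G$, and the constants $C$ and $c$ do not depend on $\eps$.

\emph{Step 2: the Knightian solution.} Let $v^\eps$ be the function of Proposition \ref{prop:HJB} for $\mathcal K_\eps$, and put $\psi^\eps:=\frac12b(y)^y:D^2v^\eps$ and $w:=v^\eps-v^0$. The function $v^0+\eps t\sup|\psi|$ is a supersolution of \eqref{eq:HJB}. Comparison on each $G_m$ therefore gives $0\le w\le C\eps$ for $t\le7$. Moreover,
\[
w_t-\tfrac12\,\ba_0(y)^y:D^2w=\eps|\psi^\eps|\le C\eps\,(1+|D^2w|)\,\mathbf 1_G\,.
\]
Apply \eqref{eq:interior} to this linear equation on a larger domain. It gives $\|D^2w\|_{L^q}\le C\eps(1+\|D^2w\|_{L^q})$. So $\|\psi^\eps-\psi\|_{L^q}\le C\eps$ for small $\eps$.

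\emph{Step 3: the loss of a time-homogeneous system.} Let $(T,x)\in[5,7]\times B$ and $\M\in\widehat\MM(x)$. Then $L\equiv1$, and $\alpha=(\ba_0+\eps\gamma b)(\X)$ for some Borel function $\gamma:\OO\to[-1,1]$. By \textsc{It\^o}'s formula,
\[
v^\eps(T-t,\X(t))+\eps\int_0^t\big(|\psi^\eps|-\gamma\psi^\eps\big)(T-u,\X(u))\,\dd u
\]
is a nonnegative local martingale, and the integrand is nonnegative. Put $f:=|\psi|-\gamma\psi\ge0$. Using (K) and Step 2, we get
\begin{equation}\label{eq:loss}
v^\eps(T,x)-\fv_\M\ge\eps\,\E\int_0^{T\wedge\tau_G}f(T-u,\X(u))\,\dd u-C\eps^2 .
\end{equation}

Let $\varphi$ solve $\varphi_t-\frac12\ba_0(y)^y:D^2\varphi=f$ in $(0,7)\times G$ with zero boundary data. By (P), $\|D^2\varphi\|_{L^q}\le C$ uniformly in $\gamma$. By \textsc{It\^o}'s formula and (K), the expectation in \eqref{eq:loss} is at least $\varphi(T,x)-C\eps$. The transition density $p_G$ of the reference diffusion killed on $\partial G$ is continuous and positive, so $p_G\ge c>0$ on $[1,6]\times B\times B$. By \eqref{eq:sign},
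\[
\varphi(T,x)=\int_0^T\!\!\int_Gp_G(T-t,x,y)f(t,y)\,\dd y\,\dd t\ge c\,\delta\int_B\big[(1-\gamma)+(1+\gamma)\big]\dd y=2c\,\delta|B|\,.
\]
Thus $v^\eps(T,x)-\fv_\M\ge c\,\delta|B|\,\eps$ for small $\eps$, uniformly in $\M$ and in $(T,x)\in[5,7]\times B$. By Theorem \ref{thm:below}, $\Phi=v^\eps/\|\cdot\|_1$, and this function is continuous. Hence $\widehat\Phi^*(6,\bar x)<\Phi(6,\bar x)=\fu[\widehat\MM(\bar x)]$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
\textbf{Volatility-Stabilized Model:} Put $\mu_i:=y_i/\|y\|_1$, and take as reference the model of \cite{FK05} with $\ba_0=\mathrm{diag}(1/\mu_i)$ and $\boldsymbol\theta_0=(\mu_i^{-1/2})_i$. It is nonexplosive, and $\fu_{\M_0}(T,x)<1$ for every $T>0$ by \cite{BF}. Let $\mathcal K(y)$ be the segment joining $\bk_0(y)$ to $(0,I)$. Assumption \ref{asmp} holds. The constant choice $(0,I)$ makes the stocks martingales, so $\Phi\equiv1$.

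Fix $r\in(\fu_{\M_0}(T,x),1)$, and take $\mathbf R$ small. By Theorem \ref{thm:gap}(i), in each model of $\NN$ the market can be beaten by the factor $1/r$. If $sp>n-2$, Theorem \ref{thm:above} gives one rule that achieves this in all of them. If $sp\le n-2$, then $\fu[\NN]=1$, and no rule achieves any fixed factor greater than $1$ in all of them. With $n=500$ stocks, the latter happens even if the coefficients and their first $249$ derivatives are known to any given accuracy in $L^2$.
\end{example}

\begin{example}
\textbf{Uncertain Volatility Model:} Let $\mathcal K(y)=\{0\}\times\mathcal A$ for a fixed compact convex set $\mathcal A\subset\mathbb S_+(n)$, and let $\ba_0\in\mathcal A$ be constant. Then $v^0$ is the \textsc{Black-Scholes} price of $g$, and \eqref{eq:HJB} is the \textsc{Black-Scholes-Barenblatt} equation of \cite{ALP,Ly}. Consider a seller who must superhedge in every smooth time-homogeneous local volatility model, with covariance in $\mathcal A$, in a small $H^{s,p}$-neighborhood of $\ba_0$. If $sp\le n-2$, she has to charge exactly the \textsc{Black-Scholes-Barenblatt} price, and Theorem \ref{thm:path} applies to her path-dependent claims as well. If $sp>n-2$, she can charge nearly the \textsc{Black-Scholes} price.
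\end{example}

\appendix

\section{The Proof of Proposition \ref{prop:HJB}}\label{app}

Affine functions solve the equation in \eqref{eq:HJB}. By comparison, $0\le v_m\le v_{m+1}\le C_g(1+\|y\|_1)$ on $G_m$, so the limit $v$ exists. Fix $G\Subset\OO$ and $q>n+2$. By \eqref{eq:interior}, the functions $v_m$ with $m$ large are bounded in $W^{1,2}_q(G_T)$. Hence $v$ belongs to this space, $v_m\to v$ uniformly on $G_T$, and $v$ and $Dv$ are continuous up to $t=0$.

Let $\widetilde v$ be the solution in $G_T$ with boundary data $v$. By comparison, $|\widetilde v-v_m|\le\sup_{G_T}|v-v_m|\to0$. So $v=\widetilde v$, and $v$ solves \eqref{eq:HJB}. Any nonnegative solution in the stated class dominates each $v_m$, and therefore dominates $v$.

Under any admissible system, \textsc{It\^o}'s formula gives
\begin{equation}\label{eq:super}
v(T,x)+\int_0^tDv(T-u,\X(u))'\dd\X(u)\ge v(T-t,\X(t))\ge0\,,\qquad t\le T.
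\end{equation}
The left-hand side multiplied by $L$ is a nonnegative local martingale. Taking the system $\M_0$, we get $v(T,x)\ge\fv_{\M_0}>0$, for every $(T,x)$. Now \eqref{eq:super} and Lemma \ref{lem:rule} show that $\fv[\MM(x)]\le v(T,x)$.

For the sets $\{\bk_0(y)\}$ the equation is linear, with smooth coefficients and smooth initial data. So $v^0$ is smooth up to $t=0$. Let $v_m^0$ be its approximations. \textsc{It\^o}'s formula under $\mathbb Q_{G_m}$ gives
\[
v^0_m(T,x)=\E\big[L(T)\,(\psi_mg)(\X(T))\,\mathbf 1_{\{\tau_m>T\}}\big],
\]
which increases to $\fv_{\M_0}$. Thus $v^0(T,x)=\fv_{\M_0}\le\fv[\{\M_0\}]\le v^0(T,x)$. \qed

\end{document}
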